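# Evaluating Influence Diagrams in Closed Form: A Converse to Linear-Quadratic Theory

Claude

*Autonomous unpublished manuscript*

Finite tables and concave quadratics keep their form when a decision node is removed from an influence diagram. We prove a converse. Consider a family of real-valued payoffs on arbitrary sets that is closed under addition, fixing a variable, and decision node removal. Suppose its one-variable members have finite pseudo-dimension, as they do when given by one arithmetic-exponential formula with finitely many parameters. Suppose also that each type of decision is responsive: some payoff makes every alternative the strictly best reply to some setting of other decision variables. Then, after a change of coordinates, every payoff is a finite table plus a concave quadratic in the decisions. Uncontrolled variables affect the curvature only through finitely many modes, and every removable chance node has a mean that is affine in the continuous decision coordinates. No linear structure, smoothness or convexity is assumed. A weaker structure theorem holds without responsiveness.

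---

Shachter (1986) showed that a regular influence diagram can be evaluated by removing its nodes one at a time. Each reduction returns another diagram, so the same operations can be applied again. He presented the method for finite sets of outcomes, and named dynamic programs and multivariate normal problems among the structures that deserve algorithms of their own.

On infinite sets, such an algorithm needs a representation that survives the reductions. The classical one is the quadratic, which underlies linear-quadratic control (Kalman 1960), its risk-sensitive version (Jacobson 1973), and Gaussian influence diagrams (Shachter and Kenley 1989). Barratt and Boyd (2018) give a general form with random affine dynamics and finitely many modes. Other exact representations, such as that of Smallwood and Sondik (1973), grow as the calculation proceeds. Yang and Boyd (2023) observe that the familiar tractable cases each rest on a class of functions preserved by the dynamic programming step. This raises the question of which classes of bounded size exist.

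For one fixed recursion there is nothing to classify, since rewards can be chosen to produce a prescribed value function. Influence diagrams demand more. An analyst joins small models into large ones and adds their payoffs (Tatman and Shachter 1990). Shachter's sensitivity questions also reorder the decisions and, for the value of control, turn chance nodes into decision nodes. A representation that supports this practice must be closed under addition and under maximization in any order. We show that, for responsive decisions and real-valued payoffs, a finite-dimensional representation of this kind consists of tables and quadratics. The linear coordinates are constructed in the proof.

The closest necessity results we know concern inference. They include the Pitman-Koopman theorem, read by Buntine (1994) as a statement about repeated arc reversal, the conditions for finite-dimensional filters of Ferrante and Runggaldier (1990), and the conjugacy criterion of Sokoloski (2024). They lead to exponential families and constraints on their parameters. The counterpart of an exponential family here is the finite linear span of Proposition 1, which is our starting point. We know of no earlier result that derives linear-quadratic structure from closure under optimization.

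Section 1 gives examples, and Section 2 the formal definitions. Section 3 develops the consequences of decision node removal. Section 4 combines them into the classification and treats chance nodes. Section 5 contains conclusions and open questions.

## 1. Examples of Closed Families

Let each variable be a pair $(c,g)$, with $c$ in a finite set and $g\in\mathbb R^d$. The *standard family* consists of all payoffs that are a table in the finite coordinates plus a quadratic, bounded above, in the continuous ones. Sums and partial maxima of such payoffs have the same form.

This family can appear in disguise. The payoff $-(\log x-\log y)^2$ is quadratic in other coordinates. The coordinates also need not fill their space. On $[0,1]$, consider nonnegative combinations of terms $-(x_i-x_j)^2$ and $-(x_i-a)^2$, with $a\in[0,1]$, plus constants. The best value of each variable is a weighted average, so the bounds never bind and the form is preserved.

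A variable that is never optimized has more freedom. It may select one of finitely many quadratics, or enter the linear coefficients through nonlinear functions.

Some natural candidates fail. For directions on a circle,
$$\max_x\,[\cos(x-y)+a\cos x]=(1+a^2+2a\cos y)^{1/2},$$
and further sums and maxima produce further shapes. Corollary 1 shows that a better choice of responsive, continuous payoffs cannot repair this.

Finally, some condition must make the decisions interact. Take real decisions $x_i$ and uncontrolled real variables $y$. Consider sums of a polynomial in $y$ of degree at most four and terms $-a|x_i|^{4/3}+\beta(y)x_i$, with $a>0$ and $\beta$ affine. Such a term has maximum $27\beta^4/256a^3$, so this nonquadratic family is closed. However, no decision in it ever responds to another decision.

## 2. Formal Definition of a Closed Family

Every variable has a *type* $\tau$, which specifies a nonempty set $\Omega_\tau$ of values. Variables of each type are in unlimited supply. A type is *controllable* if it may be used at a decision node, and *uncontrolled* otherwise. A *block* $X$ is a finite list of variables, with product space $\Omega_X$. A *payoff* is a real-valued function on a block.

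A family $\mathcal U$ of payoffs is *closed* if the following operations on members yield members:

1. renaming variables within their types, adding unused arguments, and adding two payoffs;
2. fixing an argument at any of its values; and
3. taking the supremum over a controllable argument.

The third operation is decision node removal, and its result must be finite.

The family is *finite-dimensional* if, for every type, its one-variable members have finite pseudo-dimension (Pollard 1990). That is, there is a bound on the numbers $k$ for which some points $a_1,\dots,a_k$ and thresholds $t_1,\dots,t_k$ allow all $2^k$ truth patterns of the inequalities $U(a_i)>t_i$.

This condition covers ordinary closed forms. Suppose the one-variable members are $\Phi(T(x),\theta)$, where $T$ is any fixed map into a Euclidean space and $\theta$ is a parameter vector of fixed length. If $\Phi$ is built from arithmetic, exponentials, logarithms and comparisons, the pseudo-dimension is finite. Indeed, the real exponential field is o-minimal (Wilkie 1996), and definable families in such structures have finite Vapnik-Chervonenkis dimension (Laskowski 1992).

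A one-variable member $u$ *selects* an alternative $a$ if $u(a)=\sup u$ and
$$u(x_n)\to u(a)\quad\Longrightarrow\quad v(x_n)\to v(a)\ \text{ for every one-variable member } v.$$
We then call $a$ *selectable*. For continuous payoffs on a metric space, it suffices that $a$ be the unique maximizer and that $u$ have compact upper level sets.

A controllable type is *responsive* if there is one member $U(x,y)$, with $x$ of that type and $y$ a controllable block, such that every alternative is selected by $U(\cdot,y)$ for some $y$. For example, a family of continuous payoffs on a metric space $(\Omega,\rho)$ is responsive if it contains $-\rho(x,y)^p$ for some $p>0$. The standard family is responsive.

From here on, $\mathcal U$ is closed and finite-dimensional. Responsiveness is assumed only where stated. Let $V_X$ be the linear span of the constants and the members on $X$. We write $V_\tau$ for a single variable.

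**Proposition 1. Finite Span.** *Each $V_\tau$ has finite dimension, and $V_X$ is contained in the tensor product of the spaces of its variables.*

**Proof.** Given $k$ linearly independent one-variable members, choose $k$ points at which their matrix of values is invertible. The value vectors of their positive integer combinations comprise all points of a lattice inside an open cone. If a threshold vector lies far enough inside this cone, each of the $2^k$ open orthants around it contains such a point. Hence $k$ is at most the pseudo-dimension.

There are therefore points $a_j$ and functions $b_j\in V_\tau$ with $v=\sum_jv(a_j)b_j$ for all $v\in V_\tau$. Applying this formula to each argument in turn proves the second claim. ∎

We may adjoin the constant payoffs and add constants to members without affecting any hypothesis, and we do so.

Identify each point of $\Omega_X$ with its evaluation functional on $V_X$, and let $\bar\Omega_X$ be the closure of these points in the dual space. We write $v(e)$ for the value of the functional $e$ at $v$. By Proposition 1, members extend continuously to products of the sets $\bar\Omega_\tau$.

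The functions in $V_\tau$ with finite range form a subspace. Two points are in the same *class* if all of these functions agree on them. There are finitely many classes, and $c(x)$ denotes the class of $x$. The map $c$ extends to a locally constant map on $\bar\Omega_\tau$. A *table* is a function of classes.

For a controllable block $X$, define
$$K(v)=\sup_{x\in\Omega_X}v(x),\qquad v\in V_X .$$
Let $C$ be the interior of the convex cone generated by the members on $X$. It is nonempty, positive rational multiples of members are dense in it, and $\bar C+C\subset C$. The function $K$ is convex, positively homogeneous and finite on $C$. It is thus locally Lipschitz and differentiable almost everywhere there (Rockafellar 1970). We write $\partial_v$ for differentiation in direction $v$. Differential equations for $K$ are meant in the sense of distributions on $C$.

For a controllable type, the *core* $E_\tau$ is the closure of the set of gradients of $K$ on $C$.

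**Proposition 2. Maximizers.**

(a) *Every $\ell\in C$ attains its maximum on $\bar\Omega_X$, and each maximizer is a subgradient of $K$ at $\ell$. In particular, $E_\tau\subset\bar\Omega_\tau$.*

(b) *If $u$ selects $a$, the maximizers of $u+\varepsilon b$ tend to $a$ as $\varepsilon\downarrow0$, uniformly for $b$ in a compact subset of $C$. In particular, $a\in E_\tau$.*

(c) *If $v\in V_\tau$ and $\partial_v^2K=0$, then $v$ is constant on $E_\tau$.*

**Proof.** Let $B\subset C$ be compact. For some $\eta>0$ and $M$, we have $K(b+v)\le M$ whenever $b\in B$ and $\|v\|\le\eta$. Thus
$$b(e)\le M-\eta\|e\|\qquad(b\in B,\ e\in\bar\Omega_X).\tag{1}$$
So maxima are attained. A maximizer $e$ of $\ell$ satisfies $K(v)\ge v(e)$ for all $v$, with equality at $\ell$. This proves (a).

A maximizer $e$ of $u+\varepsilon b$ has $b(e)\ge b(a)$, so these maximizers are bounded by (1). Any limit point as $\varepsilon\downarrow0$ maximizes $u$ on $\bar\Omega_\tau$, and hence equals $a$. Choosing $b$ so that $K$ is differentiable at $u+\varepsilon b$ gives $a\in E_\tau$.

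For (c), smooth $K$ by convolution. The Hessian is positive semidefinite and its quadratic form vanishes at $v$, so it annihilates $v$. Therefore $\partial_vK$ is constant on $C$, which means that $v$ is constant on the gradients. ∎

## 3. Consequences of Decision Node Removal

For a controllable block $X$, let $W_X\subset V_X$ be spanned by the constants and all differences
$$U(\cdot,y)-U(\cdot,y').\tag{2}$$
Here $U$ is a member with one further argument, of any type, and $c(y)=c(y')$. By continuity, $y$ and $y'$ may be taken in the closure of their space.

We first show that $K$ is polynomial in these directions. The elimination step resembles the classical proof of the Darmois-Skitovich theorem (Kagan, Linnik and Rao 1973). Studying differential equations through the zeros of their symbols is also standard (Ehrenpreis 1970).

**Proposition 3. Polynomial Directions.** *On each slice $C\cap(\ell+W_X)$, the function $K$ is a polynomial, with degree bounded independently of $\ell$.*

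**Proof.** Fix $U$ as in (2). Write $\lambda(y)=U(\cdot,y)$, let $\sigma$ be the type of $y$, and put $r=\dim V_\sigma$. For a member $\ell$ and an integer $n\ge0$, closure shows that
$$y\mapsto K(\ell+n\lambda(y))$$
belongs to $V_\sigma$. By homogeneity and continuity, the same holds for every $\ell\in C$ and every real $n\ge0$.

Any $r+1$ points $y_0,\dots,y_r$ satisfy a nontrivial linear relation as functionals on $V_\sigma$. Thus there are numbers $a_j$, not all zero, with
$$\sum_ja_jK(\ell+n\lambda(y_j))=0\qquad(\ell\in C,\ n\ge0).$$
Put $D_j=\partial_{\lambda(y_j)}$. Differentiating at $n=0$ gives $\sum_ja_jD_j^kK=0$ for every $k\ge0$. Consequently $\sum_ja_jP(D_j)K=0$ for every polynomial $P$ whose coefficients are constant-coefficient differential operators. Choose $j$ with $a_j\ne0$ and take $P(t)=\prod_{i\ne j}(t-D_i)$. We obtain
$$\prod_{i\ne j}(D_j-D_i)\,K=0.\tag{3}$$

Regard constant-coefficient operators as polynomials on the complexified dual of $V_X$, with $\partial_v$ corresponding to $\xi\mapsto\xi(v)$. Those that annihilate $K$ form an ideal. Let $\xi$ be a zero of this ideal. By (3), the function $y\mapsto\xi(\lambda(y))$ takes at most $r$ values. Its real and imaginary parts lie in $V_\sigma$, because $\xi$ is a linear combination of evaluations. It is therefore constant on classes.

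It follows that each difference $w$ in (2) vanishes at every complex zero of the ideal. By Hilbert's Nullstellensatz, $\partial_w^NK=0$ for some $N$. For a constant $w$ this holds with $N=2$. Finitely many such directions span $W_X$, so all derivatives along $W_X$ of sufficiently high order vanish. Since $K$ is continuous and the slices are convex, the result follows by smoothing and passing to the limit. ∎

By interpolation, derivatives of $K$ along $W_X$ are locally fixed linear combinations of translates of $K$. They therefore exist everywhere on $C$ and are continuous.

For a controllable type, let $F_\tau$ consist of the functions in $V_\tau$ whose restriction to the core depends only on the class.

**Proposition 4. Separation.** *If $\phi\in F_\tau$ and $w\in W_\tau$, then $\partial_\phi\partial_wK=0$. Every function in $F_\tau\cap W_\tau$ is constant on the core.*

**Proof.** Almost everywhere, $\partial_\phi K$ is the value of $\phi$ at a gradient, so it takes finitely many values. It is annihilated by a power of $\partial_w$. On almost every line in direction $w$, it thus agrees almost everywhere with a polynomial, which must be constant. This proves the first claim. For the second, take $\phi=w$ and use Proposition 2(c). ∎

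The next step brings the degree down. Its use of straight characteristics is in the spirit of the cylinder theorem of Hartman and Nirenberg (1959).

**Proposition 5. No Products.** *On the product of the cores, each $w\in W_X$ is a sum of one-variable functions from the spaces $W_\tau$.*

**Proof.** Fixing arguments in (2) gives another difference of that form. So all one-variable sections of $w$ lie in the spaces $W_\tau$. It also suffices to treat $X=(x_1,x_2)$, since a function whose mixed second differences all vanish is additive.

Let $p$ and $q$ be bases of the spaces $W_\tau$ for the two variables. Then
$$w=p(x_1)^TA\,q(x_2)=\tfrac12z^TJz,\qquad z=\begin{pmatrix}p\\ q\end{pmatrix},\quad J=\begin{pmatrix}0&A\\A^T&0\end{pmatrix},$$
for some matrix $A$. The components of $z$ lie in $W_X$. For $\ell\in C$, the function
$$\Phi(s,\theta)=K(\ell+s\cdot z+\theta w)$$
is a polynomial near the origin. Every gradient of $K$ lies in $\bar\Omega_X$, where the relation $w=\frac12z^TJz$ still holds. Points of differentiability are dense and derivatives along $W_X$ are continuous, so
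$$\partial_\theta\Phi=\tfrac12(\nabla_s\Phi)^TJ\,\nabla_s\Phi .$$

By this equation, $\nabla_s\Phi$ is constant along solutions of $ds/d\theta=-J\nabla_s\Phi$. Hence, near the origin,
$$\nabla_s\Phi\bigl(s-\theta J\nabla_s\Phi(s,0),\,\theta\bigr)=\nabla_s\Phi(s,0).$$
Differentiate in $s$ at zero. With $H=\nabla_s^2\Phi(0,0)$, this gives $H(\theta)(I-\theta JH)=H$ for a matrix polynomial $H(\theta)$. The series $\sum_k\theta^kH(JH)^k$ must therefore terminate. Convexity makes $H$ positive semidefinite. The symmetric matrix $H^{1/2}JH^{1/2}$ is then nilpotent, and so it is zero. Thus
$$HJH=0.\tag{4}$$

Take $\ell_1,\ell_2$ in the open cones of the two variables, take $b\in C$, and put $\ell=\ell_1(x_1)+\ell_2(x_2)+\varepsilon b$. As $\varepsilon\downarrow0$,
$$\Phi(s,0)\to K(\ell_1+s_1\cdot p)+K(\ell_2+s_2\cdot q)$$
on a fixed neighborhood of zero, because $b$ is bounded above. The degrees are bounded, so the Hessians converge as well. Their limit is block diagonal, with blocks $H_1(\ell_1)$ and $H_2(\ell_2)$. Equation (4) gives $H_1(\ell_1)AH_2(\ell_2)=0$ for all $\ell_1,\ell_2$.

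If $s$ is in the kernel of every $H_1(\ell_1)$, then $s\cdot p$ is constant on the core by Proposition 2(c). So the span of the ranges of these matrices contains all differences $p(e)-p(e')$ between core points. The same holds for $q$. Hence the mixed differences of $w$ vanish on the cores. ∎

We can now define the coordinates. Let $G_\tau\subset W_\tau$ be spanned by the constants and those differences (2) in which $y,y'$ are core points of a controllable type. Choose $g=(g_1,\dots,g_d)$ in $G_\tau$ so that $1,g_1,\dots,g_d$ restrict to a basis of $G_\tau|_{E_\tau}$. The case $d=0$ is allowed. On a block, $c$ and $g$ act componentwise.

**Proposition 6. Interactions.** *On the product of the cores, every member with controllable arguments has the form*
$$U(x)=\sum_iv_i(x_i)+T(c(x))+\sum_{i<j}g(x_i)^TA_{ij}\,g(x_j),\tag{5}$$
*where each $v_i$ lies in its space $V_\tau$, and the table $T$ is a sum of products of functions from the spaces $F_\tau$.*

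**Proof.** By Proposition 4, each $V_\tau|_{E_\tau}$ has a basis consisting of $1$, the functions $g_i$, functions that together with $1$ span $F_\tau|_{E_\tau}$, and possibly others. Expand $U$ in the product basis.

Suppose first that there are two arguments. Moving the second within its class changes $U$ by an element of $G_\tau$. So if a basis function of the first argument is neither $1$ nor a $g_i$, its coefficient depends only on the class of the second. The same holds with the arguments exchanged. A term with two nonconstant factors therefore has both factors among the $g_i$, or both in the spaces $F_\tau$. With more arguments, fixing the others and using linear independence gives this conclusion for every pair of factors.

It remains to exclude three or more factors $g_i$. Move one of their arguments within its class. By Proposition 5, the resulting difference is additive in the other arguments. The coefficient of the product of the remaining factors is thus a combination $s\cdot g$ that depends only on the class. Proposition 4 gives $s=0$. ∎

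**Proposition 7. Degree Two.** *For each controllable type there are continuous functions $m$ and $\Sigma$ on $C$ such that, for $\ell\in C$ and $\phi\in F_\tau$,*
$$K(\ell+s\cdot g)=K(\ell)+m(\ell)\cdot s+\tfrac12s^T\Sigma(\ell)s,\tag{6}$$
$$m(\ell+\phi+s\cdot g)=m(\ell)+\Sigma(\ell)s,\tag{7}$$
*whenever the argument on the left lies in $C$. Every maximizer $e$ of $\ell$ has $g(e)=m(\ell)$.*

**Proof.** Take three generators $w_i=U_i(\cdot,e_i)-U_i(\cdot,e_i')$ of $G_\tau$. For a member $\ell\in C$ and integers $n_i\ge0$, the function
$$D(y_1,y_2,y_3)=K\Bigl(\ell+\sum_in_iU_i(\cdot,y_i)\Bigr)$$
is a member. The formula extends to the cores by continuity. By Proposition 5, the difference $D(e_1,\cdot,\cdot)-D(e_1',\cdot,\cdot)$ is additive there. So the triple difference of $D$ at the pairs $e_i,e_i'$ vanishes.

Homogeneity and continuity extend this identity to all $\ell\in C$ and all real $n_i\ge0$. Differentiating once in each $n_i$ at zero yields $\partial_{w_1}\partial_{w_2}\partial_{w_3}K=0$.

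Let $m$ and $\Sigma$ be the gradient and Hessian of $K$ in the directions $g$. Then (6) follows. By Proposition 4, both have zero derivative along $F_\tau$, and integration along a segment gives (7). The last claim follows from Proposition 2(a). ∎

## 4. The Classification

The first theorem does not require responsiveness.

**Theorem 1. Optimal Policies.** *In a closed, finite-dimensional family, every member with controllable arguments has the form (5) on the selectable alternatives.*

*Let $U(x,y)$ be such a member, with $x$ a single variable of type $\tau$. Consider those $y$ whose components are selectable and for which $U(\cdot,y)$ selects an alternative $x^*(y)$. On this set:*

(a) *$g(x^*(y))$ is an affine function of $g(y)$;*

(b) *$c(x^*(y))$ depends only on $c(y)$; and*

(c) *for each $v\in V_\tau$, $v(x^*(y))$ is a table in $c(y)$ plus a quadratic in $g(y)$.*

**Proof.** The first claim follows from Propositions 2(b) and 6.

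Let $N\subset F_\tau$ be the space of functions constant on the core. Derivatives of $K$ along $N$ are constant. By (5),
$$U(\cdot,y)=\alpha+\phi_y+s_y\cdot g,\qquad s_y=A\,g(y)\in\mathbb R^d,\tag{8}$$
where $\alpha\in V_\tau$ is fixed and $\phi_y\in F_\tau$ is determined modulo $N$ by $c(y)$.

Choose a smooth probability density $\chi$ with compact support in $C$, and set
$$\Gamma_\varepsilon(u)=\int\nabla K(u+\varepsilon b)\,\chi(b)\,db .$$
This is smooth on a convex neighborhood of $\bar C$. View $\Gamma_\varepsilon(\alpha+\phi+s\cdot g)$ as a function of $\phi\in F_\tau$ and $s$. Its mixed derivatives vanish by Proposition 4, its third derivatives in $s$ vanish by Proposition 7, and its derivatives along $N$ vanish. It is therefore a function of $\phi$ modulo $N$ plus a quadratic in $s$. By the same propositions, its pairing with each $g_i$ is an affine function of $s$ alone, and its pairing with a function in $F_\tau$ does not depend on $s$.

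By Proposition 2(b), $\Gamma_\varepsilon(U(\cdot,y))\to x^*(y)$. Finite-dimensional function spaces are closed under pointwise limits. This proves (a), (b) and (c), and shows that the dependence on $g(y)$ in (a) and (c) is through $s_y$. ∎

When one policy reaches every alternative, it carries this structure to the whole set.

**Theorem 2. Tables and Quadratics.** *Let $\mathcal U$ be closed and finite-dimensional, with every controllable type responsive. Then each type has a map $c$ onto a finite set, and each controllable type has a map $g$ into some $\mathbb R^d$, with the following properties.*

(a) *Every member, with controllable arguments $x$ and uncontrolled arguments $y$, has the form*
$$U(x,y)=T(c(x),c(y))+Q_{c(y)}(g(x))+h(y)\cdot g(x)+k(y),\tag{9}$$
*where each $Q_j$ is a concave polynomial of degree at most two.*

(b) *The supremum over any controllable arguments is unchanged if their coordinates $(c,g)$ in (9) range freely over the finite sets and the spaces $\mathbb R^d$.*

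(c) *The closure of each $g(\Omega_\tau)$ has nonempty interior in $\mathbb R^d$.*

Parts (b) and (c) say that the coordinates really are free. Decision node removal is a finite comparison together with the unconstrained maximization of a quadratic.

**Proof.** Every alternative of a controllable type is selectable, so $E_\tau=\bar\Omega_\tau$.

*Step 1: the form of the members.* Fix a controllable type and a member $U$ that shows it to be responsive. For each alternative $a$, choose $y_a$ so that $u_a=U(\cdot,y_a)$ selects $a$. Put $s_a=s_{y_a}$, as in (8).

The proof of Theorem 1 shows that $g(a)$ is an affine function of $s_a$. Both vectors lie in $\mathbb R^d$, and the vectors $g(a)$ affinely span $\mathbb R^d$ by the choice of $g$. So this affine function is invertible. Theorem 1(c), applied to a basis of $V_\tau$, now gives
$$v(a)=\psi_v(a)+q_v(g(a)).\tag{10}$$
Here $\psi_v$ has finite range, $q_v$ is quadratic, and both depend linearly on $v$.

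Refine the classes so that every $\psi_v$ is a table. The refined map $c$ is still locally constant on $\bar\Omega_\tau$, because $\psi_v=v-q_v\circ g$ is continuous there. (The spaces $W$, $F$ and $G$ keep their original meanings.) By (5) and (10), every member with controllable arguments is a table plus a quadratic.

*Step 2: the continuous coordinate is free.* Let $O\subset C$ be the open set on which $\Sigma$ is invertible. Choose $a_0,\dots,a_d$ with affinely independent images under $g$, and take $b\in C$. By Propositions 2(b) and 7,
$$m(u_{a_i}+\varepsilon b)\to g(a_i).$$
By (7) and (8), the differences of the vectors on the left lie in the range of $\Sigma(u_{a_0}+\varepsilon b)$. So $O$ is nonempty.

Let $\ell\in O$, and write $m,\Sigma$ for their values at $\ell$. For small $s$, a maximizer of $\ell+s\cdot g$ has continuous coordinate $m+\Sigma s$. If its class is $j$, then (6) and (10) give
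$$q_\ell(m+\Sigma s)+\tfrac12s^T\Sigma s=K(\ell)-\psi_\ell(j).\tag{11}$$
The left side is a polynomial in $s$ and the right side has finitely many values. Both are therefore constant. Thus $q_\ell$ is strictly concave, has its maximum at $m$, and satisfies
$$\Sigma(\ell)\,\nabla^2q_\ell=-I.\tag{12}$$
Equation (12) persists at limit points of $O$ in $C$. Hence $O$ is also closed in $C$, and $O=C$.

The points $m+\Sigma s$ fill an open subset of the closure of $g(\Omega_\tau)$, which proves (c). It follows that a quadratic with finite range on a product of the sets $g(\Omega_\tau)$ is constant. So a decomposition into a table and a quadratic is unique up to a constant, and its extension to freely ranging coordinates is well defined.

*Step 3: the finite coordinate is free.* The function $\kappa(\ell)=K(\ell)-\max q_\ell$ is continuous on $C$. By (11), it agrees at each point with one of the finitely many linear functions $\ell\mapsto\psi_\ell(j)$. It is therefore piecewise linear on every segment. Since $K$ is convex and $\max q_\ell$ is smooth, its slope can only increase at a breakpoint. Thus $\kappa$ is convex.

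Where $K$ is differentiable and its gradient has class $j$, the tangent function to $\kappa$ is $\ell\mapsto\psi_\ell(j)$. Every class occurs in this way, because the gradients are dense in $\bar\Omega_\tau$. Hence
$$K(\ell)=\max_j\psi_\ell(j)+\max_{z\in\mathbb R^d}q_\ell(z)\qquad(\ell\in C).\tag{13}$$

*Step 4: several decisions.* We prove (b) for members with controllable arguments, by induction on their number. Arguments that are not being optimized can first be fixed.

Let $b\in C$ be a one-variable member for the first argument, and let $n$ be a positive integer. Every section of $nU+b$ in that argument lies in $C$. Its free maximum over that argument is a table plus a quadratic in the others. By (13) and uniqueness, this is the extension of the member $\sup_{x_1}(nU+b)$. The induction hypothesis shows that the free and actual suprema of $nU+b$ agree. Dividing by $n$ and letting $n\to\infty$ gives the same for $U$. In particular, the quadratic part of $U$ is bounded above, so it is concave.

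*Step 5: uncontrolled arguments.* Let $w\in W_\tau$ and $\ell\in C$. By Proposition 3 and (12),
$$\Sigma(\ell+\theta w)=-(\nabla^2q_\ell+\theta\nabla^2q_w)^{-1}$$
is polynomial in $\theta$ near zero. So the determinant of the matrix being inverted is constant. The matrix $\nabla^2q_\ell$ is definite, and simultaneous diagonalization gives $\nabla^2q_w=0$. Then $\psi_w=w-q_w\circ g$ lies in $W_\tau$ and has finite range. It is constant by Proposition 4.

Thus $W_\tau$ consists of the affine functions of $g$. By Proposition 5, so does each $W_X$. Moving an uncontrolled argument within its class therefore changes a member by an affine function of $g(x)$. Choosing one representative for each value of $c(y)$ gives (9). Step 4 applies for each fixed $y$, and this completes (a) and (b). ∎

When all types are controllable, Theorem 2 embeds the family in the standard family, compatibly with all three operations. Since the standard family satisfies the hypotheses, the class of payoffs in the conclusion cannot be made smaller. The theorem also excludes some sets of alternatives altogether.

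**Corollary 1.** *Under the assumptions of Theorem 2, let $\tau$ be a controllable type whose one-variable members separate points.*

(a) *If $\Omega_\tau$ is connected and these members are continuous, then $c$ is constant.*

(b) *In that case, $\Omega_\tau$ is not a compact manifold of positive dimension without boundary.*

(c) *If some one-variable member has finite upper level sets, then $\Omega_\tau$ is finite.*

**Proof.** Part (a) holds because $c$ is locally constant. For (b), the map $g$ is then continuous and injective. It would embed the manifold as a compact subset of $\mathbb R^d$ with nonempty interior. By invariance of domain, the manifold would have dimension $d$ and its image would be open, which is impossible.

For (c), bounded subsets of the dual space contain only finitely many points of $\Omega_\tau$. So $\bar\Omega_\tau$ is countable. Step 2 gives $d=0$, and the finitely many classes separate points. ∎

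Directions, rotations, and unbounded integer quantities with coercive payoffs thus have no closed form of this kind.

We turn to chance nodes, and assume that members are measurable. Let $P(dx\mid z)$ be the conditional distribution of a variable of controllable type. It need not have a density, and it may be deterministic. Call it *removable* if
$$\int U(x,y)\,P(dx\mid z)$$
exists and is a member for every member $U$. Call it *removable at risk parameter* $\gamma\ne0$ if the same holds for the certain equivalent
$$\gamma^{-1}\log\int e^{\gamma U(x,y)}P(dx\mid z).$$

**Theorem 3. Chance Node Removal.** *Make the assumptions of Theorem 2.*

(a) *If $P$ is removable, the mean of $g(x)$ is an affine function of the coordinates $g$ of the controllable predecessors. Its slope depends on the uncontrolled predecessors only through their classes.*

(b) *Suppose all types are controllable and have a single class. If $P$ is removable at a risk parameter $\gamma\ne0$, then $g(x)$ is normal, possibly degenerate, with mean affine in $g(z)$ and constant covariance.*

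**Proof.** Each $g_i$ is a linear combination of a constant and differences $U(\cdot,e)-U(\cdot,e')$ of the form (2), with $e,e'$ of controllable type. Its mean is the same combination of the differences $\tilde U(z,e)-\tilde U(z,e')$, where $\tilde U$ is the member obtained by removing $x$.

Fix the uncontrolled components of $z$. These differences then lie in $W_X$, where $X$ is the block of controllable predecessors, so they are affine by Step 5. By (9) and uniqueness, their slopes are determined by the quadratic $Q_j$ of $\tilde U$. This proves (a).

For (b), take a member that shows the type of $x$ to be responsive. It has the form
$$\alpha(g(x))+g(x)^TAg(y)+\beta(g(y)),$$
where $\alpha,\beta$ are quadratics. By Step 1, $A$ has full row rank. The certain equivalent is quadratic in $(g(y),g(z))$.

A log-Laplace transform is continuous in the interior of its convex domain. Using Theorem 2(c), we conclude that
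$$\log\int\exp\{\gamma\alpha(g(x))+\gamma s\cdot g(x)\}\,P(dx\mid z)$$
is quadratic in $(s,g(z))$ for $s$ in a fixed open set. Choose $s_0$ in that set, and reweight $P$ by the integrand at $s_0$. By uniqueness of moment generating functions, $g(x)$ is normal under the reweighted law, with affine mean and constant covariance. Undoing the weight multiplies this law by the exponential of a fixed quadratic and leaves finite total mass. Completing the square on the affine support proves (b). ∎

In particular, a removable deterministic transition between controllable variables is affine in the coordinates $g$. Linear dynamics are thus a consequence of closure. Under the conditions of part (b), so is normal noise.

## 5. Conclusions

Finite tables and linear-quadratic models are the two familiar settings in which influence diagrams can be evaluated with functions of fixed form. For real-valued additive payoffs and responsive decisions, every closed, finite-dimensional family is assembled from these two. The remaining freedom lies in the choice of coordinates and subfamily, in finitely many modes, and in the way uncontrolled variables enter the linear and constant terms. A system meant for other responsive payoffs must let its representation grow, restrict how models are combined, or approximate.

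Three questions remain. Our payoffs are finite, so hard constraints encoded by the value $-\infty$ are not covered. Linear equations and bounds on differences give further closed families of that kind, and a classification would have to include them. Without responsiveness, Theorem 1 describes the interactions among selectable alternatives, but it does not determine the one-variable terms. Finally, it would be useful to know whether a family that is approximately closed must be close to one of those in Theorem 2.
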